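\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\CI}{\mathsf C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Auxiliary variables and Sidorenko's inequality]{Exact auxiliary variable representations of Exponential Random Graph Models and Sidorenko's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The edges of the two star model become independent after conditioning on $n$ Gaussian variables. This paper studies how far such exact representations extend. Their cost is measured by Wyner's common information, the least information about the graph which an auxiliary variable must carry to make the edges independent. For a dense exponential random graph model with positive interactions and a unique limiting edge density $p$, the cost is shown to be $o(n^2)$ if the Hamiltonian lies above its tangent at the constant graphon $p$, and of order $n^2$ otherwise. Critical points are included. A graph $F$ is further shown to satisfy Sidorenko's inequality if and only if the edge-$F$ model has cost $o(n^2)$ for all parameters with a positive coefficient of $F$. The edge triangle model with a positive triangle coefficient always has cost of order $n^2$.
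\end{abstract}

\maketitle

\section{Introduction}

Building on Park and Newman \cite{PN}, Mukherjee \cite[Theorem 2.1]{M} wrote the two star model with positive interaction as an exact mixture of $\beta$-models: there are variables $\phi_1,\dots,\phi_n$ given which the edges are independent, with log odds affine in $\phi_i+\phi_j$. The sampler and the concentration results of \cite{M} rest on this fact, as do the limit theorems of \cite{MX}. The conclusion of \cite{M} remarks that the calculation does not carry over to other models, such as the edge triangle model.

This paper asks whether a different choice of auxiliary variables could do so. The answer is governed by an inequality from extremal graph theory.

\subsection{Definition of the model}

Identify a simple graph on $[n]$ with a vector $x\in\{0,1\}^N$, where $N=\binom n2$. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. For a graph $F$ with $v(F)$ vertices and $e(F)$ edges, set
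\[t(F,W):=\int\prod_{ab\in E(F)}W(u_a,u_b)\,du.\]
A graph $x$ is viewed as a step graphon in the usual way.

Let $F_1$ be an edge, and let $F_2,\dots,F_l$, $l\ge2$, be graphs with at least two edges and no isolated vertices. Fix $\beta_1\in\R$ and $\beta_2,\dots,\beta_l>0$. The exponential random graph model (ERGM) considered throughout is
\[\P_n(x):=\frac{e^{n^2T(x)}}{Z_n},\qquad T(W):=\sum_{k=1}^l\beta_k\,t(F_k,W).\]
The case $l=2$, $F_2=F$ is the edge-$F$ model. Put $h(p):=\sum_k\beta_kp^{e(F_k)}$, and let $\cU$ be the set of global maximizers on $[0,1]$ of
\[h(p)-\tfrac12\big[p\log p+(1-p)\log(1-p)\big].\]
It is a finite subset of $(0,1)$, and every $p\in\cU$ satisfies
\begin{equation}\label{foc}
2h'(p)=\log\frac p{1-p},\qquad p(1-p)h''(p)\le\frac12.
\end{equation}

\subsection{Previous work}

Chatterjee and Diaconis \cite[Theorems 3.2, 4.1 and 4.2]{CD} proved that under $\P_n$ the cut distance from $x$ to the set of constants $\cU$ tends to $0$ in probability. Finer comparisons with Erd\H os--R\'enyi graphs are in \cite{BNN,DF,Wi}.

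The results closest to this paper are those of Eldan \cite{E}, Eldan and Gross \cite{EG} and Austin \cite{A1,A2}. They show that every dense ERGM is a mixture, carrying $o(n^2)$ information, of measures which are on average close to product measures. Closeness there allows $o(n^2)$ edges to be changed under a coupling. Those theorems therefore apply equally to two stars and triangles, and do not give conditional independence.

Exact conditional independence is always available from the construction of Edwards and Sokal \cite{ES}, which attaches a variable to every term of the Hamiltonian. For a dense ERGM it freezes a positive fraction of the edges.

A graph $F$ is called \emph{Sidorenko} if
\begin{equation}\label{sid}
t(F,W)\ge\Big(\int W\Big)^{e(F)}\quad\text{for every graphon }W.
\end{equation}
Such a graph must be bipartite, and Sidorenko \cite{S} conjectured the converse. Examples include trees, even cycles and complete bipartite graphs \cite{S}, hypercubes \cite{H}, and bipartite graphs with a vertex joined to the whole opposite side \cite{CFS}. Nothing below depends on the truth of the conjecture.

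\subsection{The cost of a representation defined}

Counting auxiliary variables means little without regularity assumptions, since one real number can encode the whole graph. The following measure avoids this difficulty. It is due to Wyner \cite{W} for two variables, and to \cite{LXC} for several.

\begin{defn}
The \emph{common information} $\CI(\P)$ of a law $\P$ on graphs is the infimum of the mutual information $I(\phi;x)$ over all pairs $(\phi,x)$ such that $x\sim\P$ and the edges of $x$ are independent given $\phi$.
\end{defn}

Taking $\phi=x$ gives $\CI(\P)\le N\log2$. The variables of \cite{M} depend on $x$ only through its degree sequence, so the two star model has $\CI\le n\log n$.

\begin{defn}
A \emph{pinned $\beta$-model} is a law with independent edges in which some coordinates $x_{ij}$ are fixed at $0$ or $1$ (pinned), and all the others have log odds $\gamma_i+\gamma_j$, for some $\gamma\in\R^n$.
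\end{defn}

Some pinning is unavoidable in general, because a mixture of ordinary $\beta$-models gives equal weight to graphs with equal degree sequences.

\subsection{Outline}

Section 2 expands the Hamiltonian around a constant graphon. Section 3 introduces the tangent inequality
\[T(W)\ge h(p)+h'(p)\Big(\int W-p\Big)\quad\text{for every graphon }W,\]
and decides it in several cases.

Section 4 contains the main results. If the inequality fails at every $p\in\cU$, then $\CI(\P_n)\ge cn^2$, so that no representation improves on revealing the whole graph by more than a constant factor. If it holds at every $p\in\cU$, then $\P_n$ is exactly a mixture of $\beta$-models with $o(n^2)$ pinned edges on average, and $\CI(\P_n)=o(n^2)$. A characterization of Sidorenko graphs follows. One estimate on typical graphs is proved in the appendix.

\section{Simplifying the model}

A vector $z\in\R^N$ is also regarded as a symmetric matrix with zero diagonal. Its Euclidean norm is $|z|$ and its operator norm is $\|z\|$. For a number $p$, the vector $z-p$ has entries $z_e-p$. Put
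\[s_i(z):=\frac1n\sum_{j\ne i}z_{ij},\qquad \bar s(z):=\frac1n\sum_is_i(z).\]
Relative entropy is denoted by $D(\cdot\|\cdot)$, with numbers standing for Bernoulli laws. The positive constants $c,C$ do not depend on $n$ and may change from line to line. An event holds with high probability if its probability tends to $1$.

\subsection{Comparison with the Erd\H os--R\'enyi model}

Since $(\|x-p\|/n)^4$ is at most the four cycle density of $x-p$, the theorem of Chatterjee and Diaconis gives
\begin{equation}\label{cd}
\min_{p\in\cU}\|x-p\|/n\to0\quad\text{in $\P_n$-probability}.
\end{equation}
For $p\in(0,1)$ define
\[\Delta_p(W):=T(W)-h(p)-h'(p)\Big(\int W-p\Big).\]
This functional is Lipschitz in $p$, and Lipschitz in $W$ for the $L^1$ norm. Replacing the edges of $F_k$ by $p$ one at a time shows that $|\Delta_p(x)|\le C(1+\|x-p\|)/n$.

Let $\Q_p$ be the Erd\H os--R\'enyi law. For $p\in\cU$, (\ref{foc}) gives
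\begin{equation}\label{dens}
\P_n(x)=\frac{\Q_p(x)\,e^{n^2\Delta_p(x)}}{Z_{n,p}},\qquad \log Z_{n,p}\ge n^2\,\E_{\Q_p}\Delta_p(x)\ge-Cn,
\end{equation}
where the bound on the normalizing constant $Z_{n,p}$ is Jensen's inequality.

\subsection{Separating the stars}

In this subsection no $F_k$ contains a triangle. Fix any $p\in(0,1)$, and write $X:=x-p$, $s_i:=s_i(X)$ and $\bar s:=\bar s(X)$. All estimates are uniform in $p$. The expansion below is the Hoeffding decomposition, which is used for ERGMs in \cite{DF}.

For a graph $G$ without isolated vertices, define the multilinear polynomial
\[I_G(z):=n^{2-v(G)}\sum_{\substack{\iota:V(G)\to[n]\\ \text{injective}}}\ \prod_{ab\in E(G)}z_{\iota(a)\iota(b)}.\]
Call a function of $x$ \emph{minor} if it is a constant of size $O(n)$ plus a linear combination of boundedly many $I_G(X)$ with coefficients $O(1/n)$.

In $n^2t(F,x)$ and in $n^2t(F,X)$, the non-injective maps contribute a minor function. Indeed, each coincidence of vertices costs a factor $1/n$, and every power of $X_e$ is an affine function of $X_e$. Hence, up to minor functions,
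\[n^2t(F,x)=n^2p^{e(F)}+\sum_Gp^{e(F)-e(G)}I_G(X),\qquad n\sum_is_i^m=I_{K_{1,m}}(X),\qquad n^2\bar s^2=I_{2K_2}(X).\]
Here $G$ runs over the nonempty edge subsets of $F$, $K_{1,m}$ is the $m$-star, and $2K_2$ is a pair of disjoint edges.

For $m\ge2$ the graph $F$ contains $\sum_u\binom{\deg u}m$ copies of $K_{1,m}$. Collecting these terms gives the identity
\begin{equation}\label{split}
n^2T(x)=c_n(p)+2h'(p)\sum_eX_e+n\sum_ig(s_i)+\kappa n^2\bar s^2+R(X),
\end{equation}
where $c_n(p)=n^2h(p)+O(n)$, $\kappa=\kappa(p)\ge0$, and
\begin{equation}\label{g}
g(s):=\sum_{k\ge2}\beta_kp^{e(F_k)}\sum_{u\in V(F_k)}\psi_{\deg u}(1+s/p),\qquad\psi_m(y):=y^m-1-m(y-1).
\end{equation}
The function $g$ is convex on $[-p,1-p]$, with $g(0)=g'(0)=0$, and either $g''(0)>0$ or $g\equiv0$.

The remainder is a finite sum $R=\sum_Gb_GI_G$ with bounded coefficients. Moreover $b_G=O(1/n)$ whenever $G$ is a star (a single edge included), equals $2K_2$, or contains a triangle. The next lemma shows that the operator norm controls $R$.

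\begin{lem}\label{der}
For every $B$ there is a constant $C$ such that for all $z\in[-B,B]^N$,
\begin{enumerate}
\item[(a)] $|\nabla R(z)|\le C(1+\|z\|^2/n)$,
\item[(b)] $\max_e|\partial_eR(z)|\le C\big((1+\|z\|)/n+\max_i|s_i(z)|\big)$,
\item[(c)] the Hessian $\nabla^2R(z)$ has operator norm at most $C(1+\|z\|)/n$.
\end{enumerate}
\end{lem}

\begin{proof}
The first derivatives of $I_G$ are $O(1)$. Its second derivatives are $O(1/n)$ for adjacent edges and $O(1/n^2)$ for disjoint edges. This disposes of the terms with $b_G=O(1/n)$.

Let $G$ be triangle free, and neither a star nor $2K_2$. Put $\lambda:=\|z\|/n$. Below, $\E$ averages over independent uniform images in $[n]$ of the vertices of $G$, a vertex is identified with its image, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

Up to $O(1/n)$, the derivative $\partial_{ij}I_G$ is the sum of $D_f(i,j)$ over the oriented edges $f$ of $G$. Here $D_f(i,j)$ is the mean of $\prod_{f'\ne f}z_{f'}$, given that $f$ is sent to $(i,j)$.

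(a) It suffices to show that $\|D_f\|_2\le C\lambda^2$. There are two cases.

Suppose first that some vertex $w\notin f$ has two neighbors $a,b$. These are not adjacent. Take a test function $y$ of the two ends of $f$, and fix all vertices other than $a,w,b$. The integrand of $\E[yD_f]$ then has the form
\[\xi(a)\,z_{aw}\,\omega(w)\,z_{wb}\,\zeta(b),\qquad|\omega|\le C,\quad|\xi(a)\zeta(b)|\le C|y|.\]
Its mean over $a,w,b$ is at most $C\lambda^2\|\xi\|_2\|\zeta\|_2\le C\lambda^2(\E_{a,b}\,y^2)^{1/2}$ in absolute value. Averaging over the other vertices gives $|\E[yD_f]|\le C\lambda^2\|y\|_2$, as required.

Otherwise every vertex outside $f$ is a leaf, and
\begin{equation}\label{leaves}
D_f(i,j)=s_i(z)^{m_1}s_j(z)^{m_2}\bar s(z)^{m_3}
\end{equation}
for some integers $m_1,m_2,m_3\ge0$. Since $G$ is neither a star nor $2K_2$, one has $\min(m_1,1)+\min(m_2,1)+m_3\ge2$. The bound now follows from $\|s(z)\|_2\le\lambda$, $|\bar s(z)|\le\lambda$ and $|s_i(z)|\le B$.

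(b) If $G$ has an edge disjoint from $f$, averaging first over its two ends gives $|D_f|\le C\lambda$. If not, then every vertex outside $f$ is a leaf, because $G$ has no triangle. In that case (\ref{leaves}) gives $|D_f|\le C\max_i|s_i(z)|$.

(c) For $y,y'\in\R^N$, the quantity $\langle y,\nabla^2I_G(z)y'\rangle$ is the sum over ordered pairs of distinct edges $f,f'$ of
\begin{equation}\label{hess}
n^2\,\E\Big[1\{\text{the map is injective}\}\,y_f\,y'_{f'}\prod_{f''\ne f,f'}z_{f''}\Big].
\end{equation}
Choose a third edge $ab$ which avoids the common vertex of $f$ and $f'$, if they have one. Such an edge exists by the assumptions on $G$.

Once the other vertices are fixed, the integrand has the form $\xi(a)z_{ab}\zeta(b)$, since the zero diagonal of $z$ enforces $a\ne b$. Its mean over $a,b$ is therefore at most $C\lambda\,(\E_{a,b}[(y_fy'_{f'})^2])^{1/2}$ in absolute value. Apply Jensen's inequality in the remaining vertices other than the common one, and then the Cauchy--Schwarz inequality in the common one. This bounds (\ref{hess}) by $Cn^2\lambda\|y\|_2\|y'\|_2\le C\lambda|y||y'|$.
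\end{proof}

\section{Identification of the boundary}

\begin{defn}
A point $p\in(0,1)$ is \emph{supporting} if $\Delta_p(W)\ge0$ for every graphon $W$.
\end{defn}

The reason for this definition is as follows. If $\phi$ carries little information, then the conditional edge probabilities are close to $p$. The components of the mixture then produce every macroscopic structure $W$ about as often as $\Q_p$ does. In an exact representation $\P_n$ must do so too, and by (\ref{dens}) this forces $\Delta_p(W)\ge0$. Section 4 proves this and its converse. First the condition is checked in three families.

\begin{itemize}
\item \emph{All the $F_k$ are Sidorenko.} Then $T(W)\ge h(\int W)$. Since $h$ is convex, every $p$ is supporting.

\item \emph{The shortest cycle occurring in $F_2,\dots,F_l$ has odd length $m$.} Use the standard perturbation $W(u,u')=p-t\chi(u)\chi(u')$, where $\chi=\pm1$ has mean zero (compare \cite{FW}). Then $\int W=p$, and only subgraphs with all degrees even survive in the expansion of $t(F_k,W)$. The smallest nonempty ones are the $m$-cycles, so $\Delta_p(W)=-ct^m+O(t^{m+1})$ with $c>0$. Thus no $p$ is supporting. This applies whenever some $F_k$ contains a triangle.

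\item \emph{$l=3$, $F_2$ is the four cycle and $F_3$ is the five cycle.} In terms of the eigenvalues $\lambda_j$ of $W$,
\[T(W)=\beta_1\int W+\sum_j(\beta_2\lambda_j^4+\beta_3\lambda_j^5).\]
The largest eigenvalue is at least $\int W$. All of them are at least $-1/2$, because $\langle y,Wy\rangle\ge-2\|y_+\|_1\|y_-\|_1\ge-\|y\|_2^2/2$. So if $\beta_3\le2\beta_2$, then $T(W)\ge h(\int W)$ and every $p$ is supporting. If $\beta_3>2\beta_2$, the balanced complete bipartite graphon has $\Delta_{1/2}(W)=\beta_2/16-\beta_3/32<0$.
\end{itemize}

\section{Statement and proofs of main results}

In all the statements below, $\beta_1\in\R$ and $\beta_2,\dots,\beta_l>0$ are fixed. No high temperature or non-criticality assumption is made.

\begin{thm}\label{lower}
If no point of $\cU$ is supporting, then $\liminf_n\CI(\P_n)/n^2>0$. In particular this holds whenever some $F_k$ contains a triangle.
\end{thm}

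\begin{thm}\label{upper}
If every point of $\cU$ is supporting, then $\P_n$ is exactly a mixture of pinned $\beta$-models in which the mean number of pinned edges is $o(n^2)$, and $\CI(\P_n)=o(n^2)$.
\end{thm}

When $\cU$ is a single point, exactly one of the two theorems applies.

\begin{cor}\label{cor}
Let $F$ have at least two edges and no isolated vertices. Then $F$ is Sidorenko if and only if the edge-$F$ model has $\CI(\P_n)=o(n^2)$ for all $\beta_1\in\R$ and $\beta_2>0$.
\end{cor}

\begin{proof}
If $F$ is Sidorenko, then every $p$ is supporting and Theorem \ref{upper} applies. Otherwise let $W$ violate (\ref{sid}), and put $p:=\int W$, which lies in $(0,1)$. Take $\beta_2>0$ so small that $h''<2$ on $[0,1]$. The function defining $\cU$ is then strictly concave, and $\beta_1$ can be chosen so that $\cU=\{p\}$. Since $\Delta_p(W)=\beta_2(t(F,W)-p^{e(F)})<0$, Theorem \ref{lower} applies.
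\end{proof}

The next theorem shows that exactness is essential in Theorem \ref{lower}.

\begin{thm}\label{approx}
If no $F_k$ contains a triangle, then there are laws $\P_n'$ with $\|\P_n'-\P_n\|_{TV}\to0$ and $\CI(\P_n')=o(n^2)$.
\end{thm}

\begin{remark}
The edge five cycle model is covered by both Theorem \ref{lower} and Theorem \ref{approx}. Its common information is of order $n^2$, and drops to $o(n^2)$ after a perturbation which vanishes in total variation.

In the third family of section 3, take $\beta_2,\beta_3$ small and choose $\beta_1$ so that $\cU=\{1/2\}$. Then $\CI(\P_n)=o(n^2)$ if and only if $\beta_3\le2\beta_2$. So the common information has a transition of its own inside the high temperature regime.
\end{remark}

\begin{remark}
Theorem \ref{lower} also bounds the number of auxiliary variables. Suppose that the vector of conditional edge probabilities takes values in a union of $e^{o(n^2)}$ cubes of side $o(1)$, and let $J$ be the first cube containing it. Then
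\[I(\phi;x)\le I(J;x)+\sum_eI(\phi;x_e\mid J)=o(n^2),\]
by uniform continuity of the binary entropy. Hence the edge triangle model has no exact representation by $o(n^2/\log n)$ variables in $[0,1]$ on which the edge probabilities depend with Lipschitz constant $n^{O(1)}$.
\end{remark}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{lower}]
For each $n$ let $\phi$ be a variable given which the edges are independent. Write $\P^\phi$ for the conditional law of $x$, and $q_e:=\P^\phi(x_e=1)$. Then $I(\phi;x)=\E D(\P^\phi\|\P_n)$.

Let $p(\phi)$ be a point of $\cU$ nearest to the average of the $q_e$. The edge density of $x$ has conditional variance at most $1/N$, so (\ref{cd}) gives $\|x-p(\phi)\|/n\to0$ in probability. Choose $p\in\cU$ for which the event $\{p(\phi)=p\}$ has probability at least $1/|\cU|$, and let $\E'$ denote expectation given this event. Then $\E'\Delta_p(x)\to0$. Put
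\[\eta^2:=\frac1N\sum_e\E'(q_e-p)^2.\]
By Pinsker's inequality and (\ref{dens}),
\begin{align*}
2N\eta^2\le\E'D(\P^\phi\|\Q_p)&=\E'D(\P^\phi\|\P_n)+n^2\,\E'\Delta_p(x)-\log Z_{n,p}\\
&\le|\cU|\,I(\phi;x)+o(n^2).
\end{align*}
It remains to bound $\eta$ away from $0$.

Fix a graphon $W$, depending only on $p$, with $\Delta_p(W)<0$. By approximation in $L^1$ it may be taken continuous, with values in a compact subinterval of $(0,1)$. Set
\[w_{ij}:=W(i/n,j/n),\qquad\rho_e:=\frac{w_e(1-p)}{(1-w_e)p},\qquad\tilde q_e:=\frac{\rho_eq_e}{1-q_e+\rho_eq_e}.\]
Both $\tilde q_e$ and
\[D(\tilde q_e\|q_e)=\tilde q_e\log\rho_e-\log(1-q_e+\rho_eq_e)\]
are Lipschitz functions of $q_e\in[0,1]$, uniformly in $e$. At $q_e=p$ they equal $w_e$ and $D(w_e\|p)$.

Let $\tilde\P^\phi$ be the product law with edge probabilities $\tilde q_e$, and let $\tilde\P:=\E'\tilde\P^\phi$. The representation is exact, so $\P_n\ge|\cU|^{-1}\E'\P^\phi$ at every graph. Joint convexity of relative entropy now gives
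\begin{equation}\label{up}
D(\tilde\P\|\P_n)\le\log|\cU|+\E'D(\tilde\P^\phi\|\P^\phi)\le\sum_eD(w_e\|p)+C\eta n^2+C.
\end{equation}

To bound the same quantity from below, note first that $\Q_p$ is a product measure and that $D(\cdot\|p)$ is convex, with bounded slope at $w_e$. Therefore
\[D(\tilde\P\|\Q_p)\ge\sum_eD(\E'\tilde q_e\|p)\ge\sum_eD(w_e\|p)-C\eta n^2.\]
Next, the mean of $t(F_k,x)$ under $\tilde\P^\phi$ is $t(F_k,\tilde q)+O(1/n)$. So the $L^1$ Lipschitz property gives $\E_{\tilde\P}\Delta_p(x)\le\Delta_p(W)+C\eta+o(1)$. By (\ref{dens}),
\begin{equation}\label{down}
D(\tilde\P\|\P_n)\ge\sum_eD(w_e\|p)-n^2\Delta_p(W)-C\eta n^2-o(n^2).
\end{equation}
Comparing (\ref{up}) and (\ref{down}) yields $C\eta\ge|\Delta_p(W)|-o(1)$. Since $\cU$ is finite, the first assertion follows. The assertion about triangles follows from section 3.
\end{proof}

\begin{remark}
The first assertion used positivity of the interactions only through (\ref{cd}). That property also holds for the two star model with $\beta_2<0$, by \cite[Theorem 3.2]{CD} and Jensen's inequality. In that model every $W$ with density $p$ and non-constant degrees has $\Delta_p(W)<0$, so the common information is of order $n^2$. Thus the sign restriction in the representation of \cite{M} cannot be removed either.
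\end{remark}

\subsection{Three lemmas for the construction}

From now on no $F_k$ contains a triangle. By section 3, this is implied by the hypothesis of Theorem \ref{upper}.

The plan is to find a positive mixture of product functions which is $(1+o(1))e^{n^2T(x)}$ at typical graphs, and at most $(1+o(1))e^{n^2T(x)}$ at \emph{all} graphs. What is left of $\P_n$ then has mass $o(1)$, and can be represented by point masses. The first lemma describes the typical graphs.

\begin{lem}\label{typ}
Let $\bar p:=N^{-1}\sum_ex_e$. Under $\P_n$, both $\dist(\bar p,\cU)$ and $\max_i|s_i(x-\bar p)|$ tend to $0$ in probability. There is a constant $K_0$ such that $\|x-\bar p\|\le K_0\sqrt n$ with high probability.
\end{lem}

Its proof is in the appendix. Fix $\varepsilon=\varepsilon_n\ge n^{-1/4}$ tending to $0$ so slowly that the first two quantities in Lemma \ref{typ} are at most $\varepsilon/2$ with high probability. The next two lemmas are uniform over all $p$ with $\dist(p,\cU)\le\varepsilon$.

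The second lemma replaces the Gaussian integral of \cite{PN,M} by Laplace's method.

\begin{lem}\label{lap}
Let $(m,\theta)$ be either $(n,g)$ or $(n^2,s\mapsto\kappa s^2)$. There is a finite positive measure $\mu$ on $[-C\varepsilon,C\varepsilon]$ such that $\ell(s):=\int e^{mts}\mu(dt)$ satisfies
\[\ell(s)\le\min\big(e^{m\theta(s)},e^{Cm\varepsilon}\big)\ \text{ on }[-p,1-p],\qquad\ell(s)=(1-o(1))e^{m\theta(s)}\ \text{ uniformly on }[-\varepsilon,\varepsilon].\]
\end{lem}

\begin{proof}
If $\theta\equiv0$, take $\ell=1$. Otherwise put
\[\ell(s):=\sqrt{\frac{m\theta''(0)}{2\pi}}\int_{-2\varepsilon}^{2\varepsilon}e^{m[\theta(y)+\theta'(y)(s-y)]}\,dy,\]
which has the required form with $t=\theta'(y)$. The integrand equals $e^{m\theta(s)-m\Gamma(s,y)}$, where $\Gamma(s,y):=\theta(s)-\theta(y)-\theta'(y)(s-y)$.

For $|s|\le2\varepsilon$ one has $\Gamma(s,y)=(\theta''(0)+o(1))(s-y)^2/2$. Hence $\ell(s)\le(1+o(1))e^{m\theta(s)}$ in this range. Equality holds for $|s|\le\varepsilon$, because $m\varepsilon^2\to\infty$. For $\pm s>2\varepsilon$, convexity gives $\Gamma(s,y)\ge\Gamma(\pm2\varepsilon,y)$, so the upper bound persists.

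Multiply $\ell$ by a constant $1-o(1)$ to obtain $\ell\le e^{m\theta}$. Then $\ell(s)\le\ell(0)e^{Cm\varepsilon}\le e^{Cm\varepsilon}$.
\end{proof}

The third lemma is the main step. It recovers $e^{R(X)}$ from a very noisy copy of $X$. Correcting a noisy log weight by half its variance is the idea of the penalty method of Ceperley and Dewing \cite{CeD}. The point here is to obtain an upper bound at every $X$.

Fix $A\ge1$, and let $U\in\R^N$ have independent entries uniform on $[-A,A]$, with variance $\tau:=A^2/3$. Constants may now depend on $A$. The entries of $U$ are images of standard Gaussians under a map with bounded first and second derivatives. Consequently
\begin{equation}\label{conc}
\E e^{\Psi(U)-\E\Psi(U)}\le e^{C\Lambda^2}\ \text{ if $\Psi$ is $\Lambda$-Lipschitz},\qquad\Var\Psi(U)\le C\,\E|\nabla\Psi(U)|^2.
\end{equation}
Chatterjee's second order Poincar\'e inequality \cite[Theorem 2.2]{C2} also applies. For a polynomial $\Psi$ with $\Var\Psi(U)>0$, it bounds the total variation distance between $\Psi(U)$ and the normal law of the same mean and variance by
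\begin{equation}\label{sop}
\frac C{\Var\Psi(U)}\Big[\Big(\E\sum_e|\partial_e\Psi(U)|^4\Big)^{1/2}+\Big(\E|\nabla\Psi(U)|^4\ \E\|\nabla^2\Psi(U)\|^4\Big)^{1/4}\Big].
\end{equation}

A net argument gives $\E\|U\|^k\le C_kn^{k/2}$ for every $k$. Fix $K\ge\max(1,2K_0)$ with $\E\|U\|\le K\sqrt n/2$, and define the symmetric convex set
\[\cT:=\{z:\ \|z\|\le K\sqrt n,\ \max_i|s_i(z)|\le\varepsilon\}.\]
By (\ref{conc}), $U\in\cT$ with high probability. Writing $\partial_S:=\prod_{e\in S}\partial_e$ for a set $S$ of edges, put
\[V(z):=-\sum_{S\ne\emptyset}(-\tau)^{|S|}\big(\partial_SR(z)\big)^2,\qquad f(z):=e^{R(z)-V(z)/2}\,1\{z\in2\cT\},\qquad L(X):=\E f(X+U).\]

\begin{lem}\label{noise}
There are $\delta,c>0$ such that, uniformly over $X\in[-1,1]^N$ as $n\to\infty$,
\begin{enumerate}
\item[(a)] if $X\in\cT$, then $L(X)=(1+o(1))e^{R(X)}$ and $\E f(X+U)^2\le CL(X)^2$,
\item[(b)] if $\|X\|\le\delta n$, then $L(X)\le(1+o(1))e^{R(X)}$,
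\item[(c)] if $\|X\|>\delta n$, then $L(X)\le e^{-cn^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $Y:=X+U$. It lies in the box $\mathcal B:=[-A-1,A+1]^N$.

\emph{Step 1: $V$ estimates the variance.} Every multilinear polynomial $\Psi$ satisfies
\begin{equation}\label{pars}
\E\Psi(z+U)=\Psi(z),\qquad\E\Psi(z+U)^2=\sum_S\tau^{|S|}\big(\partial_S\Psi(z)\big)^2.
\end{equation}
Put $\sigma^2(z):=\Var R(z+U)=\sum_{S\ne\emptyset}\tau^{|S|}(\partial_SR(z))^2$. Apply (\ref{pars}) to each $\partial_SR$, and use $\sum_{\emptyset\ne S\subseteq S'}(-1)^{|S|}=-1$ for $S'\ne\emptyset$. This gives
\begin{equation}\label{unb}
\E V(Y)=\sigma^2(X).
\end{equation}
For $z\in\mathcal B$, (\ref{conc}) and Lemma \ref{der}(a) give
\begin{equation}\label{vb}
|V(z)|\le\sigma^2(z)\le C(1+\|z\|^2/n)^2.
\end{equation}
For a unit vector $y$, apply the Cauchy--Schwarz inequality, and then (\ref{pars}) to the directional derivative $\partial_yR$. Together with (\ref{conc}) and Lemma \ref{der}(c), this gives
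\begin{equation}\label{vg}
|\partial_yV(z)|\le2\sigma(z)\big(\Var\partial_yR(z+U)\big)^{1/2}\le C\sigma(z)\frac{\|z\|+\sqrt n}n.
\end{equation}

\emph{Step 2: a second moment bound.} Let $r:=\|X\|+2K\sqrt n$ and $\Lambda:=r^2/n\ge1$. By Lemma \ref{der}(a), $R$ is $C\Lambda$-Lipschitz on the convex set $\{z\in\mathcal B:\|z\|\le r\}$. Extend it from this set to a $C\Lambda$-Lipschitz function $\tilde R$ on $\R^N$.

The equality $\tilde R(Y)=R(Y)$ holds with high probability, and it holds whenever $f(Y)\ne0$. Both variables have variance at most $C\Lambda^2$, and $\E R(Y)=R(X)$. Chebyshev's inequality therefore gives $|\E\tilde R(Y)-R(X)|\le C\Lambda$. Also $|V(Y)|\le C$ when $f(Y)\ne0$, by (\ref{vb}). Now (\ref{conc}) yields
\begin{equation}\label{sec}
\E\big(f(Y)e^{-R(X)}\big)^2\le e^{C\Lambda^2}.
\end{equation}

\emph{Step 3: the case $\|X\|\ge4K\sqrt n$.} Here $f(Y)\ne0$ forces $\|U\|\ge\|X\|/2$, whereas $\E\|U\|\le\|X\|/8$. By (\ref{conc}) this event has probability at most $e^{-c\|X\|^2}$. The Cauchy--Schwarz inequality and (\ref{sec}) give
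\[L(X)e^{-R(X)}\le\exp\big(C\|X\|^4/n^2-c\|X\|^2\big).\]
For a small enough $\delta$, the right side is $o(1)$ whenever $\|X\|\le\delta n$. This proves (b) in the present case.

Since $R(0)=0$, Lemma \ref{der}(a) gives $|R(z)|\le C|z|\le Cn$ on $\mathcal B\cap2\cT$. Hence $L(X)\le e^{Cn-c\|X\|^2}$, which proves (c).

\emph{Step 4: the case $\|X\|<4K\sqrt n$.} By (\ref{sec}), the variables $f(Y)e^{-R(X)}$ are bounded in $L^2$. If $\max_i|s_i(X)|>3\varepsilon$, then $f(Y)=0$ with high probability, and so $L(X)e^{-R(X)}=o(1)$.

Suppose instead that $\max_i|s_i(X)|\le3\varepsilon$. Take any sequence of such $X$ and $p$. By (\ref{vb}), one may pass to a subsequence along which $\sigma^2(X)$ converges, say to $\sigma^2$. By (\ref{conc}), (\ref{vb}) and (\ref{vg}), $\Var V(Y)=O(1/n)$. So (\ref{unb}) gives $V(Y)\to\sigma^2$ in probability. Lemma \ref{der} gives
\[\E|\nabla R(Y)|^4=O(1),\qquad\E\max_e|\partial_eR(Y)|^4=o(1),\qquad\E\|\nabla^2R(Y)\|^4=o(1).\]
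Since $\sum_e|\partial_eR|^4\le|\nabla R|^2\max_e|\partial_eR|^2$, the bracket in (\ref{sop}) tends to $0$ for $\Psi=R(X+\cdot)$. Use (\ref{sop}) if $\sigma>0$, and Chebyshev's inequality if $\sigma=0$. In either case
\[\Xi:=R(Y)-R(X)-V(Y)/2\ \stackrel d\longrightarrow\ N(-\sigma^2/2,\sigma^2),\]
and the exponential of the limit has mean $1$.

Now $f(Y)e^{-R(X)}\le e^\Xi$, and the left side is bounded in $L^2$. Hence $L(X)e^{-R(X)}\le\E\min(e^\Xi,b)+C/b$ for every $b>0$, and so $\limsup L(X)e^{-R(X)}\le1$. This completes the proof of (b).

If $X\in\cT$, then $f(Y)e^{-R(X)}=e^\Xi$ with high probability, and Fatou's lemma gives $\liminf L(X)e^{-R(X)}\ge1$. Together with (\ref{sec}), this proves (a).
\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Theorems \ref{upper} and \ref{approx}]
\emph{Step 1: the approximating function.} Let $\ell$ and $\ell_0$ be the functions given by Lemma \ref{lap} for $g$ and for $\kappa s^2$, with measures $\mu$ and $\mu_0$. Put
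\[\ell_*(s):=\big(e^{ng(s)}-\ell(s)\big)1\{|s|\le\varepsilon\}\ge0.\]
The sum $\ell+\ell_*$ equals $e^{ng}$ on $[-\varepsilon,\varepsilon]$, and is at most $\min(e^{ng},e^{Cn\varepsilon})$ on $[-p,1-p]$. For $p$ within $\varepsilon$ of a point $p^*\in\cU$, and with $X=x-p$, define
\[M_p(x):=e^{c_n(p)+2h'(p)\sum_eX_e}\ \prod_{i=1}^n(\ell+\ell_*)(s_i)\cdot\ell_0(\bar s)\cdot L(X).\]
Comparison with (\ref{split}), using Lemmas \ref{lap} and \ref{noise}, gives uniformly
\begin{equation}\label{three}
M_p(x)e^{-n^2T(x)}\ \begin{cases}=1+o(1)&\text{if }X\in\cT,\\ \le1+o(1)&\text{if }\|X\|\le\delta n,\\ \le e^{-n^2\Delta_{p^*}(x)-cn^2}&\text{if }\|X\|>\delta n.\end{cases}
\end{equation}
For the last line, the first factor of $M_p(x)$ equals $\exp(n^2T(x)-n^2\Delta_{p^*}(x)+o(n^2))$, the next two are at most $e^{o(n^2)}$, and Lemma \ref{noise}(c) bounds the last.

\emph{Step 2: the mixture.} Let $U'$ be an independent copy of $U$. Put $\hat p:=N^{-1}\sum_e(x_e+U'_e)$, and
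\[\nu(x):=\frac1{Z_n}\,\E\big[M_{\hat p}(x)\,1\{\dist(\hat p,\cU)\le\varepsilon\}\big],\]
the expectation being over $U'$. Writing out all the integrals exhibits $\nu$ as the marginal of a finite positive measure $\nu(x,d\phi)$. The variable $\phi$ consists of
\begin{itemize}
\item the two vectors $y':=x+U'$ and $y:=x+U$,
\item a number $t_0$, integrated against $\mu_0$,
\item for each vertex $i$, either a number $t_i$ integrated against $\mu$, which comes from the term $\ell(s_i)$, or the whole row $(x_{ij})_{j\ne i}$, which comes from the term $\ell_*(s_i)$.
\end{itemize}
The quantities $\hat p$ and $f(X+U)=f(y-\hat p)$ are functions of $\phi$. So is $\ell_*(s_i)$ when row $i$ is recorded. For fixed $\phi$, the density therefore depends on $x$ only through the exponential of a linear function, the indicators of the recorded rows, and
\[\prod_e1\{|y_e-x_e|\le A\}\,1\{|y'_e-x_e|\le A\}.\]
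It is thus a product over edges.

An edge $e$ is pinned if it lies in a recorded row, or if $y_e$ or $y'_e$ lies outside $[1-A,A]$. Every other edge $ij$ has log odds
\begin{equation}\label{odds}
2h'(\hat p)+2t_0+t_i+t_j=\log\frac{p^*}{1-p^*}+O(\varepsilon),
\end{equation}
where $p^*\in\cU$ is the point nearest to $\hat p$. So the conditional law of $x$ given $\phi$ is a pinned $\beta$-model.

\emph{Step 3: the mass of $\nu$ and the number of pinned edges.} Let $\mathcal G$ be the event that $\dist(\hat p,\cU)\le\varepsilon$ and $x-\hat p\in\cT$. Take as reference the law under which $x\sim\P_n$ and $U'$ is independent of $x$. Under it $\hat p-\bar p=O_P(1/n)$, so $\mathcal G$ holds with high probability by Lemma \ref{typ}.

By (\ref{three}), the marginal of $(x,U')$ under $\nu$ has density $1+o(1)$ on $\mathcal G$ with respect to the reference law. The density is at most $1+o(1)$ wherever $\|x-\hat p\|\le\delta n$. By (\ref{three}) and (\ref{dens}), the remaining region has $\nu$-mass at most
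\[\sum_{p^*\in\cU}\sum_x\P_n(x)e^{-n^2\Delta_{p^*}(x)-cn^2}=\sum_{p^*\in\cU}\frac{e^{-cn^2}}{Z_{n,p^*}}=o(1).\]
Therefore
\begin{equation}\label{tv}
\sum_x|\nu(x)-\P_n(x)|\to0,\qquad\nu(\mathcal G^c)\to0.
\end{equation}

Under the original law of the noise, $y'$ pins each edge independently with probability $1/(2A)$, whatever $x$ is. The same is true of $y$. By the density bound on $\mathcal G$, the vector $y'$ pins at most $N/A$ edges outside a set of $\nu$-mass $o(1)$.

Given $(x,U')\in\mathcal G$, the law of $U$ under $\nu$ has density $f(X+U)/L(X)$ with respect to its original law. This density is bounded in $L^2$ by Lemma \ref{noise}(a), so the same conclusion holds for $y$. Under the same conditioning, row $i$ is recorded with probability $\ell_*(s_i)e^{-ng(s_i)}=o(1)$. Altogether, the number of pinned edges has $\nu$-integral at most $(2/A+o(1))N$.

\emph{Step 4: conclusion.} For Theorem \ref{approx}, let $\P'_n$ be the normalization of $\nu$. By (\ref{tv}), $\|\P'_n-\P_n\|_{TV}\to0$.

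Under the hypothesis of Theorem \ref{upper}, $\Delta_{p^*}(x)\ge0$ for all $x$ and all $p^*\in\cU$. So (\ref{three}) gives numbers $\eta_n\to0$ such that
\[(1-\eta_n)\nu(x)\le\P_n(x)\quad\text{for every graph }x.\]
The difference is a positive measure, and it has mass $o(1)$ by (\ref{tv}). Write it as a sum of point masses, each of which is a $\beta$-model with all edges pinned. This represents $\P_n$ exactly.

In both cases the result is a mixture of pinned $\beta$-models $\P^\phi$, with at most $(2/A+o(1))N$ pinned edges on average. For any law $\Q$ one has $I(\phi;x)\le\E D(\P^\phi\|\Q)$. Take $\Q$ to be the uniform mixture of the $\Q_p$ with $p\in\cU$. Then (\ref{odds}) gives
\[I(\phi;x)\le\log|\cU|+\big(2C_0/A+o(1)\big)N,\qquad C_0:=\max_{p\in\cU}\log\frac1{p(1-p)}.\]
The constant $C_0$ does not depend on $A$. Letting $A\to\infty$ slowly enough with $n$ proves both theorems.
\end{proof}

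\begin{remark}
Counting only injective copies of $F_k$, or changing the $\beta_k$ by $O(1/n)$ as in the normalization of \cite{M}, adds a minor function to the Hamiltonian. This leaves the form of (\ref{split}) intact, and changes (\ref{dens}) by a factor $e^{O(n)}$. The theorems hold for these versions with the same proofs.
\end{remark}

\section{Conclusion}

For positive interactions, the representation of the two star model as an exact mixture of $\beta$-models extends to every model built from Sidorenko graphs, once $o(n^2)$ edges may be pinned on average. No exact representation carrying $o(n^2)$ information exists when a triangle is present. When the limiting edge density is unique, the tangent inequality at that density decides which alternative holds.

Three questions are left open. The proofs give no explicit rate in Theorem \ref{upper}, and they do not identify the constant in Theorem \ref{lower}. They also do not cover coexistence points, if there are any, at which some elements of $\cU$ are supporting and others are not.

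\section{Appendix}

This appendix proves Lemma \ref{typ}. Step 1 is a version of the cavity argument of Bresler, Nagaraj and Nichani \cite{BNN}, and Step 2 follows Chatterjee \cite{C1}. Both are included so that critical parameters are covered.

\begin{proof}[Proof of Lemma \ref{typ}]
By (\ref{cd}) there are numbers $\delta_n\to0$ such that, with high probability, $\|x-p\|\le\delta_nn$ for some $p\in\cU$. On this event $\bar p=p+o(1)$.

\emph{Step 1: the degrees.} Fix $p\in\cU$, and let $g$ be given by (\ref{g}). For $y\ge0$ with $y\ne1$, the ratio $\psi_m(y)/m$ is strictly increasing in $m$. For $k\ge2$ the degrees of $F_k$ sum to $2e(F_k)$, none exceeds $e(F_k)$, and some are smaller. Hence for $s\ne0$ in $[-p,1-p]$,
\begin{equation}\label{cav}
g(s)<2\sum_{k\ge2}\beta_kp^{e(F_k)}\psi_{e(F_k)}(1+s/p)=2\big[h(p+s)-h(p)-h'(p)s\big]\le D(p+s\|p).
\end{equation}
The last inequality holds because $p$ is a global maximizer.

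Fix a vertex $i$ and all the edges not containing it. Suppose that some choice of row $i$ gives $\|x-p\|\le\delta_nn$. Then every choice gives $\|x-p\|=o(n)$. Write $s_i=s_i(x-p)$.

In $n^2t(F_k,x)$, the maps which send two or more vertices to $i$ contribute $O(1)$. Those which send only the vertex $u$ to $i$ contribute
\[n(p+s_i)^{\deg u}p^{e(F_k)-\deg u}+o(n),\]
as is seen by replacing the edges of $F_k$ not containing $u$ by $p$, one at a time. So as a function of row $i$,
\[n^2T(x)=\text{constant}+2nh'(p)s_i+ng(s_i)+o(n).\]
By (\ref{foc}), the conditional law of the row is its law under $\Q_p$, tilted by $e^{ng(s_i)+o(n)}$. Since $g\ge0$, each value $s$ of $s_i$ has conditional probability at most $\exp(n[g(s)-D(p+s\|p)]+o(n))$.

Now use (\ref{cav}), and take a union bound over $s$, $i$ and $p$. This shows that $\max_i|s_i(x-\bar p)|\to0$ in probability.

\emph{Step 2: the conditional edge probabilities.} Let $\pi_e(x)$ be the conditional probability that $x_e=1$, given all the other edges. For $a\in\R^N$ put $\Psi(x):=\sum_ea_e(x_e-\pi_e(x))$.

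Flipping an edge $e'$ changes $\pi_e$ by $O(1/n)$ if the two edges are adjacent, and by $O(1/n^2)$ otherwise. The symmetric matrix of these bounds has bounded row sums. So if $\Psi_e^1,\Psi_e^0$ denote the values of $\Psi$ with $x_e$ set to $1$ and to $0$, then $|\Psi_e^1-\Psi_e^0|\le b_e$ for a fixed vector $b$ with $|b|\le C|a|$. For $t\ge0$,
\[\frac d{dt}\E e^{t\Psi}=\sum_ea_e\,\E\Big[\pi_e(1-\pi_e)\big(e^{t\Psi_e^1}-e^{t\Psi_e^0}\big)\Big]\le t\sum_e|a_e|b_e\,\E e^{t\Psi}\le Ct|a|^2\,\E e^{t\Psi}.\]
Hence $\E e^{t\Psi}\le e^{Ct^2|a|^2}$. Apply this with $a_{ij}=\pm2u_iu_j$, for $u$ in a $1/4$-net of the unit sphere of size at most $9^n$. It follows that $\|x-\pi(x)\|\le C\sqrt n$ with high probability.

\emph{Step 3: the operator norm.} Take a graph $x$ with the properties found so far, and let $p\in\cU$ be the point near $\bar p$. Apply the identity (\ref{split}) centered at the number $\bar p$. Then $X=x-\bar p$ satisfies $\bar s=0$, $\|X\|=o(n)$ and $\max_i|s_i|=o(1)$. The log odds of $\pi_{ij}(x)$ equal
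\[2h'(\bar p)+g'(s_i)+g'(s_j)+\partial_{ij}R(X)+O(1/n).\]
Consequently, for a number $\pi_0$ not depending on $i,j$,
\[\pi_{ij}(x)=\pi_0+\alpha(s_i+s_j)+o(|s_i|+|s_j|)+O\big(|\partial_{ij}R(X)|+1/n\big),\]
where $\alpha:=p(1-p)g''(0)$, with $g$ evaluated at the center $p$. Two distinct edges share at most one vertex, so $g''(0)\le h''(p)$. By (\ref{foc}), $0\le\alpha\le1/2$.

Let $\one\in\R^n$ be the vector of ones and $s:=X\one/n$, so that $\sqrt n|s|\le\|X\|$. By Step 2 and Lemma \ref{der}(a),
\[X=(\pi_0-\bar p)\one\one^\top+\alpha(s\one^\top+\one s^\top)+E,\qquad\|E\|\le C\sqrt n+o(\|X\|).\]
Since $\one^\top X\one=0$ and $\one^\top s=0$, one has $n|\pi_0-\bar p|\le\|E\|$. Applying both sides to $\one$ then gives $(1-\alpha)\sqrt n|s|\le2\|E\|$. Therefore $\|X\|\le6\|E\|\le C\sqrt n+o(\|X\|)$, and so $\|X\|\le K_0\sqrt n$ for a constant $K_0$.
\end{proof}

\end{document}
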